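\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\tO}{\widetilde{\mathcal O}}

\title{A Fourth-Root Barrier for Last-Iterate Convergence\\
in Zero-Sum Markov Games with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the limits of uncoupled learning in zero-sum discounted Markov
games from bandit feedback on one trajectory. With $K$ actions per player
and hitting time $L$, \citet{zhang26a} obtains a duality gap of
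$\tO(K(L/t)^{1/4})$ at all rounds. The known $t^{-1/4}$ lower bound does
not cover this model. It hides one player's actions even from that player,
and players who see their own actions can evade it by signaling.
We prove a lower bound for all uncoupled learners: the statistical rate
$\sqrt{KL/t}$ cannot be sustained once it falls polynomially below
$(L/t)^{1/4}$. In particular, no guarantee
$\tO(\sqrt{KL/t}+(L/t)^{\alpha})$ holds with $\alpha>1/4$.
The result allows signaling, shared randomness, and knowledge of $L$ and
the horizon. It needs at most three states, and with one state it gives a
polynomial separation from learning with observed actions.
Our main tool shows that players near equilibrium can make little use of
the correlation between their private samples. This reduces learning to
finding an approximate null vector with few matrix--vector products.
\end{abstract}

\section{Introduction}

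In a zero-sum Markov game, two opponents jointly steer a state and compete
over the rewards it produces \citep{shapley53}. Learning is
\emph{uncoupled} when each player sees only the states, the payoffs, and
its own actions. A \emph{last-iterate} guarantee asks that the policies in
use at every round be close to equilibrium, so the players must gather
their data without straying far from optimal play.

\citet{cai23} give such a guarantee along one trajectory when all expected
hitting times are at most $L$. \citet{zhang26a} improves it with the
algorithm ARTD, whose duality gap is $\tO(K((L+1)/t)^{1/4})$ for $K$ actions
per player and a fixed discount factor. The natural benchmark is the
statistical rate $\sqrt{K(L+1)/t}$, the cost of solving a $K$-armed bandit
at a state visited once in $L+1$ rounds. In matrix games this rate is
attained by averaged play \citep{neu15}, and by the last iterate when
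opponent actions are observed \citep{zhang26b}.

The evidence for the exponent $1/4$ is a lower bound of
\citet[Theorem~5.1]{fiegel25} for $2\times2$ games. That theorem assumes
that the action sampled by one player is observed by nobody, including that
player. ARTD does not satisfy this assumption, and the difference matters.
As \citet{fiegel25} point out, a player can pass bits through its choice
of policy. Players who see their own actions can in fact solve the hard
instances of that theorem at rate $\tO(t^{-1/2})$
(Appendix~\ref{app:two}). We therefore ask:
\begin{quote}
\emph{Is there a barrier at $(L/t)^{1/4}$ that holds for every pair of
uncoupled learners, including those that signal?}
\end{quote}

\paragraph{Our results.}
There is such a barrier when the number of actions is large. The statistical
rate crosses $((L+1)/t)^{1/4}$ at time $(L+1)K^2$. We prove that for every
small $\omega>0$, any all-rounds guarantee exceeds the statistical rate by
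a factor $K^{\omega/31}$ at some time before $(L+1)K^{2+\omega}$
(Theorem~\ref{thm:main}). As a consequence, a guarantee
\[
\Gap(x_t,y_t)=\tO\left(\sqrt{\frac{K(L+1)}{t+1}}
+\frac{K^\beta(L+1)^\lambda}{(t+1)^\alpha}\right)
\qquad\text{for all }t\ge0
\]
with $0<\alpha\le1/2$ requires $\beta\ge2\alpha-1/2$ and $\lambda\ge\alpha$
(Corollary~\ref{cor:exp}). Thus, if the factor $K$ is removed from the
fourth-root term of ARTD, the exponent of $t$ cannot be improved beyond
$1/4$. At that exponent, the power $1/4$ of $L+1$ cannot be lowered either.
Table~\ref{tab} compares the known bounds.

The barrier concerns the joint dependence on $K$, $L$, and $t$. We do not
claim that $t^{-1/4}$ is optimal for fixed $K$, and we do not prove a
matching upper bound.

\begin{table}[t]
\centering\small
\caption{Last-iterate bounds under bandit feedback. The discount factor is
fixed and $L\ge1$. Rows without $L$ concern a single state.}
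\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Work & Actions observed & Duality gap\\
\midrule
\citet{zhang26b} & Both players' actions & $\tO(\sqrt{K/t})$\\
\citet{zhang26a} & Own actions & $\tO(K(L/t)^{1/4})$\\
\midrule
\citet{mannor04} & Any & $\Omega(\sqrt{K/t})$\\
\citet{fiegel25} & One player's hidden from both & $\Omega(t^{-1/4})$ in mean square\\
\textbf{This work} & \textbf{Own actions} &
$\tO(\sqrt{KL/t}+(L/t)^\alpha)$ needs $\alpha\le\frac14$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Technical ideas.}
In our games, the information a player receives is bounded by the sum of
the squared duality gaps. This alone gives only the statistical rate,
because an equilibrium can be described with $\tO(K)$ bits. We therefore
hide the equilibrium in an ill-conditioned linear system, and add a random
constraint that costs order $K$ bits for every direction a player explores.

The main difficulty is that the two players' samples, taken together,
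determine the game quickly. No argument that pools their observations can
succeed. We instead split the mean payoff into an additive part and an
interaction, and scale the interaction by a complex parameter.
A hypercontractive estimate shows that the success probability is close to
a polynomial of low degree in this parameter, which lets us remove the
interaction at a controlled cost. The estimate applies to payoffs of size
$1/\operatorname{polylog}K$ and to arbitrarily concentrated policies.
This is what allows the lower bound to begin just after time $(L+1)K^2$,
and so gives the exponent $1/4$.

\section{Preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, and
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius product and
norm. The standard basis vectors are $e_i$. Logarithms are natural, and
$\tO$ hides fixed powers of logarithms of $K$, $L+2$, and $t+2$.

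\paragraph{Discounted zero-sum Markov games.}
We use the model of \citet{zhang26a} with $K$ actions per player. In state
$s_t$ the players choose $a_t,b_t\in[K]$, after which a reward
$r_t\in[0,1]$ and a state $s_{t+1}$ are drawn from an unknown law depending
on $(s_t,a_t,b_t)$. For stationary policies $x,y$ and $\gamma\in[0,1)$, let
$V^{x,y}(s)$ be the expectation of $\sum_t\gamma^tr_t$ from state $s$.
The first player maximizes, and
\[
\Gap(x,y)=\max_s\Bigl\{\max_{x'}V^{x',y}(s)-\min_{y'}V^{x,y'}(s)\Bigr\}.
\]

\paragraph{Uncoupled learning.}
The first player's stationary policy $x_t$ may be any function of its own
past actions, the past rewards, the states $s_0,\dots,s_t$, and a random
seed independent of the game. The same holds for $y_t$. Actions are drawn
independently from $x_t(\cdot\mid s_t)$ and $y_t(\cdot\mid s_t)$ with fresh
randomness. The seed may be shared, and the rules may depend on the state
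set, $K$, $L$, $\gamma$, and the horizon. These allowances only strengthen a
lower bound.

\paragraph{State visitation.}
All our games satisfy the condition used by \citet{cai23} and
\citet{zhang26a}.
\begin{assumption}[Uniform hitting time]\label{ass}
Under every stationary pair and for all states $s,s'$, the expectation of
$\inf\{t\ge0:s_t=s'\}$ from $s_0=s$ is at most $L$.
\end{assumption}

\paragraph{Attainable rates.}
A sequence $(\varepsilon_t)_{t\ge0}$ in $[0,1]$ is \emph{attainable} for
$(K,L,\gamma)$ if some uncoupled learners satisfy
\[
\mathbb P\bigl((1-\gamma)\Gap(x_t,y_t)\le\varepsilon_t
\text{ for all }t\ge0\bigr)\ge\tfrac34
\]
in every game with at most three states that obeys Assumption~\ref{ass}.

\paragraph{Repeated matrix games.}
For $M\in[-1,1]^{K\times K}$, let
$\gap_M(x,y)=\max_a(My)_a-\min_b(M^\top x)_b$. In round $t=1,2,\dots$ of the
repeated game, both players see one outcome $\xi_t\in\{-1,1\}$ with
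conditional mean $M_{a_tb_t}$. The first player's \emph{view} is the sequence
$(a_t,\xi_t)$ and the second player's is $(b_t,\xi_t)$. Each mixed action
is a function of the seed and that player's past view.

\section{Instance Design}\label{sec:design}

Let $K=4d$ and fix $m\in[1,K/\log^3K]$. We build a random game in which the
players must explore more than order $m$ directions, at a cost of order $K$
each. The parameters are
\begin{equation}\label{eq:param}
\nu=\Bigl\lfloor\frac d{8m}\Bigr\rfloor,\quad
\eta=\frac1{m^2\log^4K},\quad
\sigma=\frac1{m^{5/2}\log K},\quad
\theta=\frac{\eta}{\sqrt K\log K},\quad
\epsilon_*=\frac1{m^7\sqrt K\log^{11}K}.
\end{equation}
Here $\eta$ will bound the payoffs and $\epsilon_*$ is the target accuracy.
What matters is that $\epsilon_*$ is close to $K^{-1/2}$ when $m$ is a small
power of $K$.

\paragraph{Hiding the equilibrium in a linear system.}
Let $G$ be a $(d-\nu)\times d$ standard Gaussian matrix and put
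$W=G^\top G/d$. The second player will have to approximate
$v_\star'=\sigma(W+\sigma I)^{-1}e_1/8$. Any good approximation is nearly a
null vector of $W$, and such vectors are hard to find from products with $W$.

\paragraph{Charging for each direction.}
Let $R$ be an independent $d\times d$ matrix with independent
$\mathcal N(0,1/d)$ entries. Write vectors of $\mathbb R^{2d}$ as
$v=(v',v'')$, and define the symmetric matrix $N$ by
\[
u^\top Nv=(u''-Ru')^\top(v''-Rv')+\eta\,u'^\top(W+\sigma I)v'.
\]
Equivalently,
\begin{equation}\label{eq:N}
Nv=\bigl(\eta(W+\sigma I)v'-R^\top(v''-Rv'),\ \ v''-Rv'\bigr).
\end{equation}
A player who moves $v'$ in a new direction becomes exploitable unless it
also sets $v''$ close to $Rv'$, which requires knowing $d$ new numbers.
Put $v_\star=(v_\star',Rv_\star')$. Then $Nv_\star=(\eta\sigma e_1/8,0)$
does not depend on $W$.

\paragraph{Turning vectors into actions.}
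Let $O$ be an independent uniformly random orthogonal $2d\times2d$ matrix.
Label the first player's actions by the $K$ vectors
$\phi_a\in\{\pm\sqrt{2d}\,e_i\}$ and the second player's by
$\psi_b\in\{\pm\sqrt{2d}\,Oe_i\}$. Set
\begin{equation}\label{eq:M}
M_{ab}=\theta\,\phi_a^\top N(\psi_b-v_\star).
\end{equation}
Expected payoffs depend on $x,y$ only through $u=\sum_ax_a\phi_a$ and
$v=\sum_by_b\psi_b$. The rotation keeps all entries of $M$ small. The sign
pairs ensure that near equilibrium \emph{every} action has mean payoff near
zero, which limits signaling.

Let $\Pi$ be the orthogonal projection onto $\ker W$. Call $(W,R,O)$
\emph{regular} if
\[
\|R\|\le3,\qquad\|W\|\le9,\qquad\|\Pi e_1\|\ge\frac1{6\sqrt m},
\qquad\max_{a,b}|M_{ab}|\le\eta.
\]
The \emph{hard distribution} is the law above conditioned on regularity.

\paragraph{Embedding the matrix in a trajectory.}
For $L\ge6$, use states $0,+1,-1$ and start at $0$. At state $0$, draw
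$\xi\in\{-1,1\}$ with mean $M_{ab}$, pay $(1+\xi)/2$, and move to state
$\xi$. At a state $s=\pm1$, ignore the actions, pay $(1+s)/2$, and return to
$0$ with probability $\rho=6/L$, staying at $s$ otherwise. For $L<6$, use
state $0$ alone with the same reward, and put $\rho=1$.

\section{Theoretical Guarantees}

We first state the lower bound, and then read off which exponents it
excludes.

\begin{theorem}[Fourth-root barrier]\label{thm:main}
For every $\omega\in(0,14]$ there is $K_0$ such that the following holds for
all multiples $K\ge K_0$ of four, all $L\ge0$, and all $\gamma\in[0,1)$.
If $(\varepsilon_t)$ is attainable for $(K,L,\gamma)$, then
\[
\varepsilon_t>K^{\omega/31}\sqrt{\frac{K(L+1)}{t+1}}
\qquad\text{for some }t<(L+1)K^{2+\omega}.
\]
\end{theorem}

For $L=0$ this is a statement about matrix games, where
$\tO(\sqrt{K/t})$ holds at all rounds if opponent actions are observed
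\citep[Theorem~1]{zhang26b}. Hiding those actions therefore costs a
polynomial factor by time $K^{2+\omega}$, however small $\omega$ is.
We have not optimized the constant $31$ or the threshold $K_0$.

\begin{corollary}[Admissible exponents]\label{cor:exp}
Fix $\gamma\in[0,1)$, $\alpha\in(0,1/2]$, and $\beta,\lambda\in\mathbb R$.
Suppose that for all $K$ and $L$ there is an attainable sequence with
\[
\varepsilon_t=\tO\left(\sqrt{\frac{K(L+1)}{t+1}}
+\frac{K^\beta(L+1)^\lambda}{(t+1)^\alpha}\right).
\]
Then $\beta\ge2\alpha-1/2$ and $\lambda\ge\alpha$. In particular, $\beta=0$
implies $\alpha\le1/4$.
\end{corollary}

In terms of iteration complexity, suppose that the learners reach and keep
every accuracy $\varepsilon$ within
$\tO((L+1)(K\varepsilon^{-2}+\varepsilon^{-p}))$ rounds. Then $p\ge4$.
Both results come from a statement about individual runs, which assumes no
rate at all.

\begin{proposition}[Cost of reaching equilibrium]\label{prop}
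Let $K$ be a sufficiently large multiple of four and $1\le m\le K/\log^3K$.
Draw $M$ from the hard distribution. For any uncoupled learners in the
repeated game,
\[
\mathbb P\Bigl(\exists T:\ \gap_M(x_T,y_T)\le\epsilon_*\ \text{ and }\
\sum_{t\le T}\gap_M(x_t,y_t)^2\le Km\Bigr)\le\frac13.
\]
\end{proposition}

\paragraph{Proof sketch.}
While the squared gaps sum to at most $Km$, each view carries
$\mathcal O(Km)$ bits about the game. Each player can then afford only
$\mathcal O(m)$ directions. Its remaining moves are small, and their effect
through $W$ can be predicted from $o(\nu)$ bits of advice.

We next replace the mean $M_{ab}$ of each outcome by
$(My_t)_a+(M^\top x_t)_b-x_t^\top My_t$. If the learners succeed in the true
game, they still succeed with probability $e^{-o(\nu)}$ after this change.
The new process needs only the vectors $My_t$ and $M^\top x_t$. An algorithm
that guesses the advice can therefore run it with $\mathcal O(m)$ products
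with $W$, and finds a near-null vector with probability $e^{-o(\nu)}$.
Every such algorithm succeeds with probability at most $e^{-2\nu}$, which
proves Proposition~\ref{prop}.

Finally, at the statistical rate the squared gaps at visits to state $0$ sum
to $\tO(K)$. This is less than $Km$ when $m$ is any positive power of $K$.
Appendix~\ref{app:main} contains the complete argument, and
Appendix~\ref{app:cor} derives the corollary.

\section{Related Work}

\paragraph{Last-iterate convergence.}
Under uniform hitting times, decentralized learning in Markov games is
analyzed by \citet{wei21}, \citet{cai23}, and \citet{zhang26a}.
For matrix games, \citet{fiegel26} obtain $t^{-1/4}$ with high probability,
while \citet{hait26} and \citet{zhang26b} obtain $t^{-1/2}$ with observed
actions. The closest lower bound is that of \citet{fiegel25}. We take from
it the idea that an opponent near an equalizing strategy reveals little.
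Our additions handle learners who see their own actions, and who can
therefore signal and hold correlated samples.

\paragraph{Query and communication lower bounds.}
The Wishart instance and its conditional law under adaptive products are
due to \citet{braverman20}. We derive the exponentially small success
probability that our reduction needs. \citet{wu26} use signed dictionaries
to prove matrix--vector lower bounds for simplex games. Random linear
constraints that make informative queries expensive appear in the memory
lower bounds of \citet{marsden22}. \citet{hadar19} show that short
conversations reveal little about weak correlations. Lemma~\ref{lem:dec} is
a counterpart for adaptively drawn samples and a noisy channel whose output
depends on both parties at once. Its proof combines the polynomial method
\citep{beals01} with an inequality of \citet{ricard16}. The advice is built
with the perceptron argument \citep{novikoff62}.

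\section{Conclusion}

Under the feedback model and hitting assumption of ARTD, uncoupled learners
cannot follow the statistical rate polynomially below $((L+1)/t)^{1/4}$.
The obstruction survives signaling and shared randomness, because players
near equilibrium cannot combine their samples fast enough. Determining the
exact minimax rate after time $(L+1)K^2$ is left to future work.

\subsection*{AI use statement}
This paper and its proofs were produced by an AI system. They have not been
checked by a human referee or a proof assistant.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove Proposition~\ref{prop} and then transfer it to the trajectory.
The letter $C$ stands for numerical constants, $K$ is sufficiently large,
and $o(\cdot)$ refers to $K\to\infty$ uniformly in $m$. Put
\[
E=9Km,\qquad n=K^{17},\qquad q=\lceil40E/d\rceil=\lceil1440m\rceil,
\qquad J=\lceil4000\eta E\rceil.
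\]
Since $K/m\ge\log^3K$, we have $d/(16m)\le\nu\le d/(8m)$ and
\begin{equation}\label{eq:budget}
\log^2n+\eta E\log^3n=o(\nu).
\end{equation}
By conditioning on the seed, it suffices to prove Proposition~\ref{prop}
when each mixed action is a deterministic function of that player's past
view. We assume this until Section~\ref{app:embed}.

\subsection{Gap bounds and near-null vectors}

Call $h\ne0$ \emph{near-null} if $h^\top Wh\le\zeta\|h\|^2$, where
$\zeta=24/(m^2\log K)$.

\begin{lemma}[Geometry of the instance]\label{lem:geo}
The unconditioned instance is regular with probability at least $1/2$.
For a regular instance and all mixed actions $x,y$,
\begin{equation}\label{eq:geo}
\begin{aligned}
\theta\|u''-Ru'\|&\le\|M^\top x\|_\infty\le3\gap_M(x,y),\\
\theta\|v''-Rv'\|&\le\|My\|_\infty\le\gap_M(x,y).
\end{aligned}
\end{equation}
There are mixed actions $x_\star,y_\star$ with $M^\top x_\star=0$ and
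$My_\star=0$. If $\|My\|_\infty\le\epsilon_*$, then $v'$ is near-null.
\end{lemma}

\begin{proof}
The bounds on $\|R\|$ and $\|W\|$ each fail with probability at most
$e^{-d/2}$, by the standard Gaussian operator norm bound. The variable
$\|\Pi e_1\|^2$ has the $\mathrm{Beta}(\nu/2,(d-\nu)/2)$ law, with mean
$\nu/d$ and variance at most $2\nu/d^2$. It is therefore at least
$\nu/(2d)\ge1/(32m)$ with probability at least $1-8/\nu$.
Given $N$ with $\|N\|\le C$, concentration on the sphere gives
$|(Ne_i)^\top Oe_j|\le C\sqrt{(\log K)/d}$ for all $i,j$ with probability
$1-o(1)$. Then $|M_{ab}|\le C\theta\sqrt{K\log K}\le\eta$.

Now fix a regular instance. We have $\|v_\star\|\le\sqrt{10}/8<1/2$. Since the
convex hull of the $\psi_b$ contains the unit ball, some $y_\star$ has
$v=v_\star$. The uniform $x_\star$ has $u=0$. The sign pairs give
\[
\max_a(My)_a=\|My\|_\infty=\theta\sqrt{2d}\,\|N(v-v_\star)\|_\infty
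\ge\theta\|N(v-v_\star)\|.
\]
Likewise $\tau:=\theta\max_b\psi_b^\top Nu\ge\theta\|Nu\|$. In
$(M^\top x)_b=\theta\psi_b^\top Nu-\theta v_\star^\top Nu$, the last term is
independent of $b$ and at most $\tau/2$ in absolute value. Hence
$\tau\le\|M^\top x\|_\infty\le3\tau/2$ and
$\gap_M(x,y)\ge\|My\|_\infty+\tau/2$. With the second block of
\eqref{eq:N}, this proves \eqref{eq:geo}.

Suppose $\|My\|_\infty\le\epsilon_*$. Adding $R^\top$ times the second block
of $N(v-v_\star)$ to the first gives
\[
\|(W+\sigma I)v'-\sigma e_1/8\|\le\frac{4\epsilon_*}{\theta\eta}
=\frac{4\sigma}{\sqrt m\log K}\le\frac{\sigma}{96\sqrt m}.
\]
Applying $\Pi$ shows $\|v'\|\ge1/(96\sqrt m)$. Also
$\|(W+\sigma I)v'\|\le\sigma/4$. Therefore
$v'^\top Wv'/\|v'\|^2\le24\sigma\sqrt m=\zeta$.
\end{proof}

\begin{lemma}[Few products do not suffice]\label{lem:matvec}
Let $W$ have its unconditioned law. A randomized algorithm that accesses $W$
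through at most $2q$ adaptive products $Wh$ outputs a near-null vector with
probability at most $e^{-2\nu}$.
\end{lemma}

\begin{proof}
Fix the algorithm's randomness and let it also query its output, so that
success is determined by the answers. We may assume that it makes exactly
$Q=2q+1\le d/8$ orthonormal queries. Let $\mathbb P_j$ be the law of the
answers when $G$ has $j$ rows.

Rotate so that the first query is $e_1$, and split every column of $G$ along
the first column and its orthogonal complement. This gives
\[
G^\top G=ww^\top+(0\oplus G_1^\top G_1).
\]
Here $w_1>0$ and $w_1^2\sim\chi^2_j$, the other coordinates of $w$ are
standard Gaussian, $G_1$ is a $(j-1)\times(d-1)$ standard Gaussian matrix,
and all of these are independent. The first answer reveals exactly $w$.
By rotational invariance the same step applies to $G_1$ and the next query.
By induction, the answers are a function, not depending on $j$, of
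independent variables $\chi^2_j,\dots,\chi^2_{j-Q+1}$ and standard Gaussians.

Let $f_l$ be the $\chi^2_l$ density. For $l\ge d-\nu-Q$ we have
$l-2\nu\ge d/2$, so
\[
\int\frac{f_l^2}{f_{l+2\nu}}
=\frac{\Gamma(l/2+\nu)\Gamma(l/2-\nu)}{\Gamma(l/2)^2}
=\prod_{i=0}^{\nu-1}\Bigl(1+\frac{\nu}{l/2-\nu+i}\Bigr)\le e^{4\nu^2/d}.
\]
Cauchy--Schwarz and $Q\nu/d\le C$ give
$\mathbb P_{d-\nu}(\text{success})\le
e^{C\nu}\,\mathbb P_{d+\nu}(\text{success})^{1/2}$.

With $d+\nu$ rows, success forces the least singular value of $G$ to be at
most $\sqrt{\zeta d}$. By \citet[Proposition~10.4]{halko11}, for $\nu\ge4$
and $0<s\le1$ this singular value is at most $s(\nu+1)/(e\sqrt{d+\nu})$ with
probability at most $s^{\nu+1}$. Since $\nu+1\ge d/(8m)$, we may take
$s=24m\sqrt\zeta=o(1)$. The resulting bound $e^{C\nu}s^{\nu/2}$ is at most
$e^{-2\nu}$.
\end{proof}

\subsection{Counting directions and corrections}\label{app:count}

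We attach two records to the second player. They are used only in the proof.
Let $v_t=\sum_by_t(b)\psi_b$.

\paragraph{Directions.}
Start with $V_0=\{0\}$. Call round $t$ \emph{new} if
$\operatorname{dist}(v_t',V_{t-1})>5\|v_t''-Rv_t'\|$. In that case put
$V_t=V_{t-1}+\mathbb Rv_t'$, and otherwise put $V_t=V_{t-1}$. The component
$v_t^\perp$ of $v_t'$ orthogonal to $V_t$ satisfies
$\|v_t^\perp\|\le5\|v_t''-Rv_t'\|$. These objects are functions of the
player's view, $R$, and $O$.

\paragraph{Corrections.}
Put $\overline W=\sqrt d\,(W-(1-\nu/d)I)$ and $\kappa=\eta^{-1/2}$. For each
action $a$ of the opponent, let
\[
H_{t,a}=\frac{\phi_a'(v_t^\perp)^\top}{\sqrt{2d}\,\|v_t^\perp\|},
\]
with $H_{t,a}=0$ if $v_t^\perp=0$. Thus $\|H_{t,a}\|_F\le1$. Maintain a
matrix $U$, initially zero. In round $t$, while some $a$ has
$\langle H_{t,a},\overline W-U\rangle>\kappa$, take the first such $a$, add
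$\kappa H_{t,a}$ to $U$, and record the \emph{correction} $(t,a)$.
Each correction lowers $\|\overline W-U\|_F^2$ by at least $\kappa^2$, so the
loop ends. Let $U_t$ be the resulting matrix.

By \eqref{eq:N} and \eqref{eq:M}, the vector $My_t$ depends on $W$ only
through $Wv_t'$. Define $\widehat{My_t}$ by replacing that product with
\begin{equation}\label{eq:est}
W(v_t'-v_t^\perp)+(1-\nu/d)v_t^\perp+U_tv_t^\perp/\sqrt d.
\end{equation}
The error in coordinate $a$ is
$\theta\eta\,\phi_a'^\top(\overline W-U_t)v_t^\perp/\sqrt d$. Since actions
come in sign pairs, its absolute value is at most
$\sqrt2\,\theta\eta\kappa\|v_t^\perp\|$. Define the first player's records
in the same way, with $u_t$ and $\psi_b$ in place of $v_t$ and $\phi_a$.
On a regular instance, \eqref{eq:geo} gives
\begin{equation}\label{eq:err}
\|\widehat{My_t}-My_t\|_\infty\le8\sqrt\eta\,\|My_t\|_\infty,\qquad
\|\widehat{M^\top x_t}-M^\top x_t\|_\infty\le8\sqrt\eta\,\|M^\top x_t\|_\infty.
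\end{equation}

\begin{lemma}[A truncated tail bound]\label{lem:tail}
For a fixed matrix $U$ with $\|U\|_F=1$ and any $s>0$, the unconditioned law
satisfies
$\mathbb P(\|W\|\le9,\ \langle U,\overline W\rangle\ge s)\le e^{-s^2/160}$.
\end{lemma}

\begin{proof}
Diagonalizing the symmetric part of $U$ gives
$\langle U,\overline W\rangle=\sum_ic_iZ_i$, where $\sum_ic_i^2\le1$ and the
$Z_i$ are independent copies of $(\chi^2_{d-\nu}-(d-\nu))/\sqrt d$.
If $\|W\|\le9$, then $|Z_i|\le9\sqrt d$, so the terms with
$|c_i|>18\sqrt d/s$ contribute at most $s/2$. For the other terms, use
$\log\mathbb Ee^{z(\chi^2_j-j)}\le2jz^2$ for $|z|\le1/4$. Chernoff's bound
with multiplier $s/72$ shows that their sum reaches $s/2$ with probability at
most $\exp(2s^2/72^2-s^2/144)\le e^{-s^2/160}$.
\end{proof}

Say that the first player is \emph{within budget} at $T$ if
$\sum_{t\le T}\|M^\top x_t\|_\infty^2\le E$, and the second if
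$\sum_{t\le T}\|My_t\|_\infty^2\le E$. Say that a player has
\emph{short records} at $T$ if it has fewer than $q$ new rounds and fewer
than $J$ corrections through round $T$.

\begin{lemma}[Records are short]\label{lem:short}
Under the hard distribution, with probability at least $3/4$, both players
have short records at every $T\le n$ at which both are within budget.
\end{lemma}

\begin{proof}
We bound the failure probability for the second player by $1/8$. The other
case is symmetric, using $y_\star$. Modify the first player so that it plays
$x_\star$ from the first round at which it would exceed its budget. This
does not change the play through any $T$ at which it is within budget.

Let $\mathsf P$ be the joint law of the instance and the second player's
view over $n$ rounds of the modified play. Let $\mathsf P_0$ be the
corresponding law when all outcomes are fair coins, so that the view is
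independent of the instance. Under $\mathsf P$, given the instance, the past
view, and $b_t$, the mean of $\xi_t$ is the conditional expectation of
$(M^\top x_t)_{b_t}$. A sign with mean $z$ has relative entropy at most $z^2$
from a fair coin. The chain rule and Jensen's inequality give
$\mathrm{KL}(\mathsf P\|\mathsf P_0)\le E$.

Let $\mathcal D$ be the event that the second player's records are not short
at $n$. To bound $\mathsf P_0(\mathcal D)$, fix the view and $O$, and let
$R,W$ have their unconditioned laws.

Fix candidates $t_1<\dots<t_q$ for the first $q$ new rounds. Let $\delta_i$
be the distance from $v'_{t_i}$ to the span of
$v'_{t_1},\dots,v'_{t_{i-1}}$, which we may assume positive. Given $R$ on
that span, $Rv'_{t_i}$ is Gaussian with covariance $\delta_i^2I/d$.
Multiplying its maximal density by the volume of a ball, we see that it lies
within $\delta_i/5$ of $v''_{t_i}$ with probability at most
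$(\sqrt e/5)^d\le e^{-d}$. Thus $q$ new rounds occur with probability at most
$n^qe^{-qd}\le e^{-qd/2}\le e^{-20E}$.

Next fix $R$ and a candidate list for the first $J$ corrections. The matrix
$U$ obtained by applying this list is then deterministic. If the list is the
true one, $\|\overline W-U\|_F^2\le\|\overline W\|_F^2-J\kappa^2$. Hence
$U\ne0$ and
\[
2\langle U,\overline W\rangle\ge\|U\|_F^2+J\kappa^2\ge2\kappa\sqrt J\,\|U\|_F.
\]
By Lemma~\ref{lem:tail} and $\kappa^2\ge\log^4K$, the probability that
$\|W\|\le9$ and $J$ corrections occur is at most
$(nK)^Je^{-J\kappa^2/160}\le e^{-J\kappa^2/200}\le e^{-20E}$.

Conditioning on regularity at most doubles these bounds, so
$\mathsf P_0(\mathcal D)\le4e^{-20E}\le e^{-19E}$. Data processing gives
\[
\mathsf P(\mathcal D)\le
\frac{\mathrm{KL}(\mathsf P\|\mathsf P_0)+\log2}{\log(1/\mathsf P_0(\mathcal D))}
\le\frac18.\qedhere
\]
\end{proof}

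\subsection{Removing the interaction}

Split the payoff in round $t$ as $M_{ab}=S_t(a,b)+X_t(a,b)$, where
\begin{equation}\label{eq:S}
S_t(a,b)=(My_t)_a+(M^\top x_t)_b-x_t^\top(My_t).
\end{equation}
Write $\mathbb P_M$ for the law of the repeated game. Write $\mathbb Q_M$ for
the law of \emph{additive play}, in which the same learners receive outcomes
with mean $S_t(a_t,b_t)$.

We use two known inequalities. First, if $1<p\le2$ and $\bar f$ is a
conditional expectation of $f$, then \citep[Theorem~1]{ricard16}
\begin{equation}\label{eq:RX}
\|\bar f\|_p^2+(p-1)\|f-\bar f\|_p^2\le\|f\|_p^2.
\end{equation}
Second, by the classical Bernstein--Walsh inequality, a polynomial $P$ of
degree at most $j$ satisfies, for $r>0$ and $z\in\mathbb C$,
\begin{equation}\label{eq:BW}
|P(z)|\le\Bigl(|z|/r+\sqrt{1+|z|^2/r^2}\Bigr)^j\sup_{[-r,r]}|P|.
\end{equation}
The factor is at most $e^{j|z|/r}$, and at most $(3|z|/r)^j$ when $|z|\ge r$.
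The next lemma holds for general $M$, $n$, $\eta$, and $E$.

\begin{lemma}[Comparison with additive play]\label{lem:dec}
There are numerical constants $c_0,C>0$ with the following property.
Let $n\ge\max\{K,T\}$ be sufficiently large, $\Lambda=\log n$, and
$\max_{a,b}|M_{ab}|\le\eta\le c_0/\Lambda^3$. Let $\mathcal A$ and
$\mathcal B$ be events determined by the first and second player's views
through round $T$, on which the respective player is within budget $E$ at
$T$. Then
\[
\mathbb P_M(\mathcal A\cap\mathcal B)\le n^{-2}
+e^{C(\Lambda^2+\eta E\Lambda^3)}\,\mathbb Q_M(\mathcal A\cap\mathcal B).
\]
\end{lemma}

\begin{proof}
Note that $|S_t|\le3\eta$ and $|X_t|\le4\eta$. Summing over transcripts
$(a_t,b_t,\xi_t)_{t\le T}$, define the polynomial
\[
F(z,w)=\sum\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal B}
\prod_{t\le T}\frac{x_t(a_t)y_t(b_t)}2
\Bigl(1+\xi_t\bigl(zX_t+wS_t\bigr)(a_t,b_t)\Bigr).
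\]
The two probabilities in the lemma are $F(1,1)$ and $F(0,1)$. Put
$Z=1/(16\eta\Lambda)$ and $p=1+1/\Lambda$. For small $c_0$ we have $Z\ge2$ and
$\eta\le1/8$.

\paragraph{Complex interactions and tiny signals.}
We claim that
\begin{equation}\label{eq:F1}
|F(z,w)|\le e\qquad(z,w\in\mathbb C,\ |z|\le Z,\ |w|\le1/n).
\end{equation}
Fix the whole sequence $\xi$. Then $\mu_t=\prod_{s\le t}x_s(a_s)$ is a
probability law on $(a_1,\dots,a_t)$, and $\mu_t'=\prod_{s\le t}y_s(b_s)$ is
one on $(b_1,\dots,b_t)$. For real functions $f,g$ on these two spaces, let
\[
\mathsf B_t(f,g)=\mathbb E_{\mu_t\otimes\mu_t'}\Bigl[fg\prod_{s\le t}
\bigl(1+\xi_s(zX_s+wS_s)(a_s,b_s)\bigr)\Bigr].
\]
Let $\|\mathsf B_t\|$ be the norm of this bilinear form on
$L^p(\mu_t)\times L^p(\mu_t')$, so $\|\mathsf B_0\|=1$.
Write $f_a=x_t(a)f(\cdot,a)$, a function of $(a_1,\dots,a_{t-1})$. Then
$\bar f=\sum_af_a$ is the conditional expectation of $f$ given these actions.
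Define $g_b$ and $\bar g$ likewise. H\"older's inequality and
$x_t(a)^p\le x_t(a)$ give
\begin{equation}\label{eq:sel}
\sum_a\|f_a\|_p\le K^{1-1/p}\Bigl(\sum_a\|f_a\|_p^p\Bigr)^{1/p}\le e\|f\|_p.
\end{equation}
We have $zX_t+wS_t=(z-w)X_t+wM$. By \eqref{eq:S}, averaging $fgX_t$ over
$(a_t,b_t)$ is the same as averaging $(f-\bar f)(g-\bar g)M$. Therefore
\begin{align*}
\mathsf B_t(f,g)=\mathsf B_{t-1}(\bar f,\bar g)
&+\xi_t(z-w)\sum_{a,b}M_{ab}\,
 \mathsf B_{t-1}\bigl((f-\bar f)_a,(g-\bar g)_b\bigr)\\
&+\xi_tw\sum_{a,b}M_{ab}\,\mathsf B_{t-1}(f_a,g_b).
\end{align*}
Since $e^2\eta|z-w|\le2e^2\eta Z\le p-1$ and $e^2\eta|w|\le1/n$,
inequality \eqref{eq:sel} bounds $|\mathsf B_t(f,g)|$ by
\[
\|\mathsf B_{t-1}\|\Bigl(\|\bar f\|_p\|\bar g\|_p
+(p-1)\|f-\bar f\|_p\|g-\bar g\|_p+n^{-1}\|f\|_p\|g\|_p\Bigr).
\]
By Cauchy--Schwarz and \eqref{eq:RX}, the first two terms in parentheses sum
to at most $\|f\|_p\|g\|_p$. Hence $\|\mathsf B_T\|\le(1+1/n)^T\le e$.
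Now \eqref{eq:F1} follows, because $F(z,w)$ is the average of
$\mathsf B_T(\mathbf 1_{\mathcal A},\mathbf 1_{\mathcal B})$ over uniform $\xi$.

\paragraph{Real interactions and complex signals.}
We claim that
\begin{equation}\label{eq:F2}
|F(z,w)|\le e^{20E}\qquad(z\in[-Z,Z],\ w\in\mathbb C,\ |w|\le2).
\end{equation}
Here $|zX_t|\le1/4$, so outcomes with mean $zX_t(a_t,b_t)$ define a
probability law. Under it,
\[
F(z,w)=\mathbb E[\mathbf 1_{\mathcal A\cap\mathcal B}\,\ell],\qquad
\ell=\prod_{t\le T}(1+wY_t),\qquad
Y_t=\frac{\xi_tS_t(a_t,b_t)}{1+\xi_tzX_t(a_t,b_t)}.
\]
Put $\tau_t=2\|My_t\|_\infty+\|M^\top x_t\|_\infty$, which is known before
round $t$ and bounds $|S_t|$. Given the past, $Y_t$ has mean zero and second
moment at most $\frac{16}{15}\tau_t^2$. Hence
$|\ell|^2\exp(-\frac{64}{15}\sum_t\tau_t^2)$ has mean at most one.
On $\mathcal A\cap\mathcal B$ we have $\sum_t\tau_t^2\le9E$, and
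Cauchy--Schwarz gives \eqref{eq:F2}.

\paragraph{Approximation by a polynomial of low degree.}
Expand $F(z,w)=\sum_jF_j(z)w^j$. Cauchy's estimates turn \eqref{eq:F1} and
\eqref{eq:F2} into
\[
|F_j(z)|\le en^j\quad(z\in\mathbb C,\ |z|\le Z),\qquad
|F_j(z)|\le2^{-j}e^{20E}\quad(z\in[-Z,Z]).
\]
Let $D=\lceil60E+C_1\Lambda^2\rceil$, where $C_1\ge100$ is chosen below.
The sum $\sum_{j\le D}F_j$ is within $2^{-D}e^{20E}\le2^{-D/2}$ of
$F(\cdot,1)$ on $[-Z,Z]$, and is bounded by $2en^D$ on the disk $|z|\le Z$.
Let $P$ be its Taylor polynomial of degree $D'=\lceil3D\Lambda\rceil$.
For $|z|\le Z/2$, this second truncation costs at most
$2en^D2^{-D'}\le2^{-D/2}$. Thus
\begin{equation}\label{eq:P}
|P(z)-F(z,1)|\le\delta:=2^{1-D/2}\qquad(z\in[-Z/2,Z/2]).
\end{equation}
On this interval $F(z,1)$ is a probability, so $|P|\le2$ there.

\paragraph{Extrapolation from zero to one.}
By \eqref{eq:BW}, $|P|\le B:=2e^{12D'/Z}$ on the disk $|z|\le6$. Let $P_h$ be
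the Taylor polynomial of $P$ of degree $h=\lceil\log_2(4Bn^2)\rceil$.
Cauchy's estimates give $|P(z)-P_h(z)|\le B(|z|/6)^h$ for $|z|\le1$.
Applying \eqref{eq:BW} to $P_h$ with $r=1/n$ yields
\[
|P(1)|\le(3n)^h\Bigl(\sup_{[-1/n,1/n]}|P|+B(6n)^{-h}\Bigr)+B6^{-h}
\le(3n)^h\sup_{[-1/n,1/n]}|P|+\frac1{2n^2}.
\]
For real $|z|\le1/n$, each factor in $F(z,1)$ is at most
$1+4\eta/(n(1-3\eta))\le1+1/n$ times its value at $z=0$. Hence
$F(z,1)\le eF(0,1)$, and \eqref{eq:P} gives
\[
F(1,1)\le(3n)^h\bigl(eF(0,1)+2\delta\bigr)+\frac1{2n^2}.
\]
Finally, $h\log(3n)\le C_2(\Lambda^2+\eta D\Lambda^3)$ for a numerical $C_2$
that depends on neither $C_1$ nor $c_0$. Choose $C_1\ge8C_2$ and
$c_0\le1/(8C_2)$. Then $h\log(3n)\le D/4$, so
$2\delta(3n)^h\le4e^{-0.09D}\le1/(2n^2)$. Since
$\eta D\Lambda^3\le C(\eta E\Lambda^3+\Lambda^2)$, the lemma follows.
\end{proof}

\subsection{Simulating additive play}

For a fixed instance, let $\mathcal A_T$ be the event that the first player
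is within budget and has short records at $T$. Let $\mathcal B_T$ be the same
event for the second player, together with $\|My_T\|_\infty\le\epsilon_*$.
Each event is determined by one player's view.

\begin{lemma}[Additive play rarely succeeds]\label{lem:sim}
For every $T\le n$, the hard distribution satisfies
$\mathbb E\,\mathbb Q_M(\mathcal A_T\cap\mathcal B_T)\le e^{-\nu/2}$.
\end{lemma}

\begin{proof}
Fix a pair $\mathcal L$ of candidate correction lists, one for each player,
each with fewer than $J$ entries. There are at most $(nK)^{2J}$ such pairs.
Consider the following algorithm, which knows $R$ and $O$ and accesses $W$
only through products.

It runs both learners for $T$ rounds and maintains their subspaces. At a new
round of a player, it queries $Wu_t'$ or $Wv_t'$ accordingly. It forms each
matrix $U_t$ by applying the listed corrections. It can then evaluate
\eqref{eq:est} and its counterpart for the first player, since
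$v_t'-v_t^\perp$ lies in the span of the queried vectors. It substitutes the
resulting estimates of $My_t$ and $M^\top x_t$ into \eqref{eq:S} and clips to
$[-1/2,1/2]$, obtaining $\widehat S_t$. It draws $a_t\sim x_t$,
$b_t\sim y_t$, and an outcome with mean $\widehat S_t(a_t,b_t)$. If a player
reaches $q$ new rounds, it stops querying and uses $\widehat S_t=0$ from then
on. Its output is $v_T'$.

For a fixed regular instance, let $\mathbb S$ be the law of its transcript.
Let $\mathcal E$ be the set of transcripts in $\mathcal A_T\cap\mathcal B_T$
whose true correction lists through $T$ are $\mathcal L$. On $\mathcal E$,
the algorithm's estimates are those of Section~\ref{app:count}. Clipping does
not increase their error, since $|S_t|\le3\eta$. By \eqref{eq:err} and the
two budgets, $\Delta_t=\max_{a,b}|\widehat S_t-S_t|$ satisfies
$\sum_t\Delta_t^2\le576\eta E$ on $\mathcal E$.

On every history, the one-step likelihood ratio of $\mathbb Q_M$ to
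$\mathbb S$ has conditional second moment at most $1+\frac43\Delta_t^2$.
Thus $(d\mathbb Q_M/d\mathbb S)^2\exp(-\frac43\sum_t\Delta_t^2)$ has mean at
most one under $\mathbb S$, and Cauchy--Schwarz gives
\[
\mathbb Q_M(\mathcal E)\le e^{384\eta E}\,\mathbb S(\mathcal E)^{1/2}.
\]
On $\mathcal E$ the output is near-null, by Lemma~\ref{lem:geo}. Before
conditioning on regularity, $R$ and $O$ are independent of $W$, and the
algorithm makes at most $2q$ queries. Lemma~\ref{lem:matvec} therefore gives
$\mathbb E\,\mathbb S(\mathcal E)\le2e^{-2\nu}$ under the hard distribution.
Using Jensen's inequality and summing over $\mathcal L$,
\[
\mathbb E\,\mathbb Q_M(\mathcal A_T\cap\mathcal B_T)
\le2\exp\bigl(2J\log(nK)+384\eta E-\nu\bigr).
\]
This is at most $e^{-\nu/2}$ by \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Suppose the event in the proposition occurs, and let $T$ be the first round
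with gap at most $\epsilon_*$. Then
$T\le1+Km/\epsilon_*^2=1+K^2m^{15}\log^{22}K\le n$. By \eqref{eq:geo}, both
players are within budget at $T$ and $\|My_T\|_\infty\le\epsilon_*$. Hence
either the conclusion of Lemma~\ref{lem:short} fails or
$\mathcal A_T\cap\mathcal B_T$ occurs.

Lemma~\ref{lem:dec} applies to every regular instance and every fixed
$T\le n$, because $\eta\le\log^{-4}K$. Average it over the instance and sum
over $T$. By Lemma~\ref{lem:sim} and \eqref{eq:budget}, the probability in
question is at most
\[
\frac14+n\bigl(n^{-2}+e^{o(\nu)}e^{-\nu/2}\bigr)\le\frac13.\qedhere
\]
\end{proof}

\subsection{From the matrix game to the trajectory}\label{app:embed}

\begin{lemma}[Cumulative squared rate]\label{lem:area}
If $(\varepsilon_t)$ is attainable for $(K,L,\gamma)$ and
$\varepsilon_T\le\epsilon_*/2$, then
$\sum_{t=0}^T\varepsilon_t^2\ge(L+1)Km/224$.
\end{lemma}

\begin{proof}
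Embed a regular $M$ as in Section~\ref{sec:design}. If $L\ge6$, a cycle from
state $0$ has mean length $1+1/\rho$ and enters a given sign state with
probability at least $1/3$. All expected hitting times are therefore at most
$3(1+1/\rho)\le L$. If $L<6$, they are zero. So Assumption~\ref{ass} holds,
and in both cases $\rho\le7/(L+1)$.

The set $\mathcal T$ of times spent at state $0$ can be drawn in advance,
independently of $M$, and $\mathbb P(t\in\mathcal T)\le\rho$ for $t\ge1$.
Under a stationary pair started at $0$, every round has expected reward
$(1+x(\cdot\mid0)^\top My(\cdot\mid0))/2$. Consequently
\[
\gap_M\bigl(x(\cdot\mid0),y(\cdot\mid0)\bigr)\le2(1-\gamma)\Gap(x,y).
\]

Turn the learners attaining $(\varepsilon_t)$ into learners for the repeated
game by adding $\mathcal T$ to their seed. Each can reconstruct all states and
rewards from $\mathcal T$ and the outcomes, and can simulate its own actions
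at the sign states. They play one round for each $t\in\mathcal T$ with $t<T$,
and thereafter play $x_T(\cdot\mid0)$ and $y_T(\cdot\mid0)$.

Let $\Sigma=\sum_{t=0}^T\varepsilon_t^2$. By Markov's inequality,
$\sum_{t\in\mathcal T,\,1\le t<T}\varepsilon_t^2\le4\rho\Sigma$ with
probability at least $3/4$. With probability at least $1/2$ the attainability
event also holds. The new learners then reach gap at most $\epsilon_*$ with
squared gaps summing to at most $4(2+4\rho\Sigma)$. Proposition~\ref{prop}
forces $8+16\rho\Sigma>Km$, so $\Sigma\ge Km/(32\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $m=K^{\omega/15}$ and $T=\lceil(L+1)K^{2+\omega}\rceil-1$. For large $K$
we have $m\le K/\log^3K$. Suppose
$\varepsilon_t\le K^{\omega/31}\sqrt{K(L+1)/(t+1)}$ for all $t\le T$.
Since $1/2-1/31>7/15$,
\[
\varepsilon_T\le K^{-1/2-\omega(1/2-1/31)}\le\epsilon_*/2
\]
for large $K$. Using $\varepsilon_t\le1$ for $t\le L$ and a harmonic sum for
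the other rounds,
\[
\sum_{t=0}^T\varepsilon_t^2\le C(L+1)K^{1+2\omega/31}\log K.
\]
Because $2/31<1/15$, this contradicts Lemma~\ref{lem:area} once $K$ exceeds a
threshold depending only on $\omega$.
\end{proof}

\section{Proof of Corollary~\ref{cor:exp}}\label{app:cor}

If either conclusion fails, there is an integer $j\ge0$ with
\[
\Delta:=2\alpha-\tfrac12-\beta-j(\lambda-\alpha)>0.
\]
Take $L+1=K^j$ and $\omega=\min\{\Delta,1\}$. For $t<(L+1)K^{2+\omega}$, the
ratio of the second term in the assumed rate to the first is
\[
K^{-\Delta}\left(\frac{t+1}{(L+1)K^2}\right)^{1/2-\alpha}
\le K^{-\Delta}(2K^\omega)^{1/2}\le2.
\]
On this range all hidden logarithms are $\mathcal O(\log K)$. Thus
$\varepsilon_t\le K^{o(1)}\sqrt{K(L+1)/(t+1)}$ throughout it, contradicting
Theorem~\ref{thm:main}.\qed

\section{Signaling in the Two-Action Instances}\label{app:two}

This appendix explains why the lower bound of \citet{fiegel25} does not
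already imply ours. Their games have Bernoulli losses with mean matrix
\[
\begin{pmatrix}2/3-\epsilon&1/3+\epsilon\\1/3&2/3\end{pmatrix},
\qquad|\epsilon|\le\frac1{12}.
\]
If the first row has probability $p$ and the first column has probability
$1/2+z$, the mean loss is $1/2+cz(p-p_\star)$, where
$c=2/3-2\epsilon\in[1/2,5/6]$ and $p_\star=1/(3c)\in[2/5,2/3]$. The duality
gap is at most $|z|+|p-p_\star|$.

Put $p_0=1/2$ and $h_j=(3/4)^j/4$. Stage $j$ has two phases of
$\lceil Ch_j^{-2}\log((j+2)/\delta)\rceil$ rounds, and the row player uses
$p_j$ in both. In the first phase the column player uses $z=0$. The mean
payoffs of its own two actions differ by $c(p_j-p_\star)$, and it estimates
the sign $s$ of this difference. In the second phase it uses $z=sh_j$.
The second row then has mean loss $1/2-sh_j/3$, from which the row player
forms an estimate $\hat s\in\{-1,1\}$ of $s$. It sets
$p_{j+1}=p_j-\hat sh_j/4$, so that always $p_j\in[1/4,3/4]$.

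By Hoeffding's inequality and a union bound, with probability at least
$1-\delta$ we have $\hat s=\operatorname{sign}(p_j-p_\star)$ at every stage
with $|p_j-p_\star|\ge h_j/2$. Induction gives $|p_j-p_\star|\le h_j$ for all
$j$. The gap throughout stage $j$ is at most $2h_j$, and it is therefore
$\tO(t^{-1/2})$ at all rounds.

\end{document}
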